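# A Short Proof of Asymptotic Normality for Federated Causal Survival Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated estimators let a target site borrow survival information from other sites without pooling their records. The central theorem of Liu et al. (2026a) states that their cross-fitted site-level estimator is asymptotically normal. Its proof uses product-integral calculus, an entropy inequality and an imported stability lemma. We give a short, self-contained proof under the same conditions, for discrete, continuous or mixed event times. The augmentation term is written as the integral of a function of the censoring time against a function of the event time. Both functions rise and then drop to zero, which gives stability, and their conditional independence gives the exact bias. Chebyshev's inequality and the central limit theorem finish the proof. The same representation yields regularity and double robustness. A direct argument for the site weights then gives the federated limit theorem.

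## 1 Introduction

Confidence intervals for a survival probability estimated from several sites rest on two facts about the estimating function. It must vary continuously with the fitted nuisance functions, and its bias must be a product of their errors. Censoring complicates both facts, because the estimating function contains an integral against a fitted hazard, and that hazard need not converge in total variation.

We consider the estimators of Liu et al. (2026a), hereafter "the source paper". Our goal is an elementary proof of the result it identifies as central (Theorem 2.6) and of the federated result built on it (Theorem 2.10). Our theorems carry the same numbers as their counterparts there.

**Related work.** The closest proof is that of Westling et al. (2024) for one site, which the source paper extends. Recent work such as Meng et al. (2026) still refers to it for both facts above. We take from Westling et al. the ratio $S(t)/S(u)$ as the natural parameter, together with its differential equation.

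Integral representations of doubly robust estimating functions are classical (Robins & Rotnitzky, 1992; van der Laan & Robins, 2003), and Baer et al. (2025) reconcile the usual forms. The closest idea to ours is that of Ying (2023), who treats such functions as bilinear Stieltjes integrals and pairs supremum with variation norms. That theory assumes population double robustness. Its rate argument also bounds the expected absolute value of a pathwise cross integral, whereas the source paper's condition concerns an integral from which the event and censoring times have been averaged out.

Our cross-fitting step is the standard one (Chernozhukov et al., 2018; Kennedy, 2022). The connection between robust estimating functions and influence functions is also known; see Chen et al. (2026). The site weights come from Han et al. (2025), and our exclusion argument follows the reasoning for the adaptive lasso (Zou, 2006).

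**Contributions.** We use one representation, equation (7), from which both stability and the exact remainder in the source paper's rate condition follow in a few lines. It replaces the existing machinery as follows.

| Step | Existing proof | This proof |
|---|---|---|
| Stability | Nested decomposition ending in the six-term Lemma 3 of Westling et al. | Two bounds on one integral |
| Bias | Hazard calculation and two uses of the Duhamel equation | Independence and Fubini's theorem |
| Sampling error | Uniform-entropy maximal inequality | Chebyshev's inequality |
| Influence function | Hadamard derivative of the product integral | An exact difference identity |
| Site weights | Two lemmas imported from Han et al. | Convexity and one comparison |

The proof of Theorem 2.6 is contained in Sections A.1.2 and A.1.3. Two accompanying efficiency claims of the source paper need correction, as explained in Remark 2.13.

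## 2 Methodology

### 2.1 Problem setup and target estimand

**Observed data.** We observe $n$ independent copies of $\mathcal O=(\mathbf X,A,Y,\Delta,R)$. Here $\mathbf X$ contains covariates, $A$ is a binary treatment, and $R\in\{0,\dots,K-1\}$ labels the site. The event time is $T=T^{(A)}>0$, the censoring time is $C=C^{(A)}$, and $Y=T\wedge C$, $\Delta=\mathbb I(T\le C)$. Site $0$ is the target.

Write $\mathbb P$ and $\mathbb P_n$ for population and sample averages, and $\mathbb P_k$ and $\mathbb P_{n,k}$ for their versions within site $k$. Population averages hold fitted functions fixed. Site $k$ has $n_k$ observations, and $p_k=\mathbb P(R=k)$, $\widehat p_k=n_k/n$.

**Nuisance functions.** Fix any time $t\in[0,\tau]$ and treatment $a$. Suppressing $a$ and $\mathbf X$, set

$$
S^k(u)=\mathbb P(T>u\mid A=a,\mathbf X,R=k),\qquad G^k(u)=\mathbb P(C\ge u\mid A=a,\mathbf X,R=k),
$$

and $\pi^k=\mathbb P(A=a\mid\mathbf X,R=k)$. Let $\omega^k$ be the density of the target covariate law with respect to that of site $k$, and put $\nu^k=(S^k,G^k,\pi^k,\omega^k)$.

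The source paper prints $C>u$ in the definition of $G^k$, but its factorization of the at-risk probability uses $C\ge u$. We use the latter, as do Westling et al. (2024) and Liu et al. (2026b).

The next three assumptions hold throughout.

**Assumption 2.1** (Unconfoundedness). $A\perp\!\!\!\perp T^{(a)}\mid\mathbf X,R$.

**Assumption 2.2** (Independent censoring). $T\perp\!\!\!\perp C\mid A=a,\mathbf X,R$.

**Assumption 2.3** (Positivity). For each $k$, $p_k>0$, the functions $\pi^k$ and $G^k(t)$ are bounded away from zero, and $S^k(t)>0$, almost surely.

**Target estimand.** Put $\theta^k=\mathbb P_0S^k(t)$. By Assumption 2.1, $\theta^0=\mathbb P(T^{(a)}>t\mid R=0)$, the quantity of interest. The following assumption gives $\theta^k=\theta^0$ and is imposed only where stated.

**Assumption 2.4** (Common conditional outcome distribution at site $k$). $S^k=S^0$ almost surely.

### 2.2 Local site-level estimation

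**Augmentation term.** A *working value* $\tilde\nu=(\tilde S,\tilde G,\tilde\pi,\tilde\omega)$ is a measurable candidate for $\nu^k$. Its curves are nonincreasing and positive on $[0,t]$, and $\tilde S$ is right-continuous with $\tilde S(0)=1$. With $\tilde\Lambda(du)=-\tilde S(du)/\tilde S(u-)$, define

$$
\mathcal H(\tilde S,\tilde G)=\frac{\mathbb I(Y\le t,\Delta=1)}{\tilde S(Y)\tilde G(Y)}-\int_{(0,t\wedge Y]}\frac{\tilde\Lambda(du)}{\tilde S(u)\tilde G(u)},\qquad
D(\tilde\nu)=-\mathbb I(A=a)\frac{\tilde\omega}{\tilde\pi}\,\tilde S(t)\,\mathcal H(\tilde S,\tilde G).
$$

**Theorem 2.5** (Influence function). *Suppose $\omega^k$ is bounded. In the model given by Assumptions 2.1–2.4, $\theta^0$ is pathwise differentiable with influence function*

$$
\varphi^{*k}=\frac{\mathbb I(R=0)}{p_0}\{S^0(t)-\theta^0\}+\frac{\mathbb I(R=k)}{p_k}D(\nu^k).
$$

The proof is in Section A.1.5. It is not needed for asymptotic normality.

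**Local estimator.** Split each site into a fixed number $M$ of folds, using only site labels and external randomness. Fold sizes are $n_k/M+O_p(\sqrt n)$, which covers balanced random splits of each site or of the whole sample. The working value $\widehat\nu^k_m$ is fitted without fold $m$ of site $k$, and may use data from other sites. Solving the estimating equation based on $\varphi^{*k}$ gives

$$
\widehat\theta^k=\mathbb P_{n,0}\widehat S^0(t)+\mathbb P_{n,k}\widehat D^k,\qquad \widehat D^k=D(\widehat\nu^k),
$$

where each observation is evaluated with the fit for its own fold. The first term is the *anchor*.

The source paper's proof treats *matched fits*, meaning $\widehat S^k_m=\widehat S^0_m$ (see Remark 2.7). To cover other fits too, let

$$
b_n^k=\frac1M\sum_{m=1}^M\mathbb P_0\{\widehat S^0_m(t)-\widehat S^k_m(t)\},
$$

which is zero for matched fits.

**Asymptotic linearity.** Conditions A.1–A.3 in the appendix restate the source paper's Conditions E.1–E.3: convergence to limits $\nu^k_\infty$, boundedness, and product rates. Put $D^k_\infty=D(\nu^k_\infty)$ and

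$$
\varphi^k=\frac{\mathbb I(R=0)}{p_0}\{S^0_\infty(t)-\mathbb P_0S^0_\infty(t)\}+\frac{\mathbb I(R=k)}{p_k}\{D^k_\infty-\mathbb P_kD^k_\infty\}.
$$

**Theorem 2.6** (Main theorem). *Under Conditions A.1–A.3 for site $k$,*

$$
\widehat\theta^k-\theta^k=\mathbb P_n\varphi^k+b_n^k+o_p(n^{-1/2}).\tag{1}
$$

*In particular, suppose the fits are matched, Assumption 2.4 holds and $\nu^k_\infty=\nu^k$. Then $\varphi^k=\varphi^{*k}$ and*

$$
\sqrt n\,(\widehat\theta^k-\theta^0)\to_d\mathcal N\big(0,\mathbb P[(\varphi^{*k})^2]\big).
$$

In the latter case the estimator is also regular (Section A.1.5).

**Remark 2.7** (Matched fits). The source paper's conditions mention only one survival fit, and its Lemma E.3 identifies the curve in the anchor with the curve in the augmentation. Han et al. (2025, Remark 5 of the arXiv version) stress the same requirement. Algorithm 2 of the source paper nevertheless uses two fits. Expansion (1) covers that algorithm, and shows that it is asymptotically linear with influence function $\varphi^k$ exactly when $b_n^k=o_p(n^{-1/2})$.

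The three conditions alone do not imply this rate. Take $t>0$, known $G,\pi,\omega$, curves $S^0(u)=S^k(u)=\widehat S^k_m(u)=e^{-u}$, and $\widehat S^0_m(u)=e^{-(1+n^{-1/4})u}$. All product errors vanish, but $\sqrt n\,b_n^k\to-\infty$.

**Theorem 2.8** (Double robustness). *Assume Conditions A.1–A.2, Assumption 2.4 and $S^0_\infty=S^k_\infty$. Then $\widehat\theta^k\to_p\theta^0$ if, for almost every $\mathbf X$, one of the following holds:*

1. *$S^k_\infty=S^k$ on $[0,t]$.*
2. *$\pi^k_\infty=\pi^k$ and $\omega^k_\infty=\omega^k$, and $G^k_\infty=G^k$ outside a measurable set of times, possibly empty, on which the hazard measures of $S^k_\infty$ and $S^k$ coincide.*

### 2.3 Aggregation across sites

**Site weights.** Let $\widehat\chi^k=\widehat\theta^k-\widehat\theta^0$ and

$$
\widehat\varphi^k=\frac{\mathbb I(R=0)}{\widehat p_0}\{\widehat S^0(t)-\widehat\theta^k\}+\frac{\mathbb I(R=k)}{\widehat p_k}\widehat D^k.
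$$

For a tuning parameter $\lambda\ge0$, the weights $\widehat{\boldsymbol\eta}$ minimize

$$
L_n(\boldsymbol\eta)+\frac\lambda n\sum_{k\ge1}\eta_k(\widehat\chi^k)^2\tag{2}
$$

over the simplex $\{\eta_k\ge0,\ \sum_{k\ge0}\eta_k=1\}$. We allow either of the losses

$$
L_n(\boldsymbol\eta)=\mathbb P_n\Big[\Big(\widehat\varphi^0-\sum_{k\ge1}\eta_k\widehat\varphi^k\Big)^2\Big],\tag{3}
$$

$$
L_n(\boldsymbol\eta)=\mathbb P_n\Big[\Big(\sum_{k\ge0}\eta_k\widehat\varphi^k\Big)^2\Big].\tag{4}
$$

**Remark 2.9.** Loss (3) is the one printed in the source paper. Loss (4) is used in its sequel (Liu et al., 2026b).

**Federated estimator.** Set $\widehat\theta^{\rm fed}=\sum_k\widehat\eta_k\widehat\theta^k$. Its variance estimator is $\widehat{\mathcal V}(\widehat{\boldsymbol\eta})$, where

$$
\widehat{\mathcal V}(\boldsymbol\eta)=\frac{\operatorname{Var}_{n,0}\{\widehat S^0(t)+\eta_0\widehat D^0\}}{\widehat p_0}+\sum_{k\ge1}\eta_k^2\frac{\operatorname{Var}_{n,k}(\widehat D^k)}{\widehat p_k}
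$$

and $\operatorname{Var}_{n,k}$ is the empirical variance within site $k$. This is the source paper's estimator with its three target-site terms collected. Its population counterpart is $\mathcal V(\boldsymbol\eta)=\mathbb P[(\sum_k\eta_k\varphi^k)^2]$.

### 2.4 Theoretical properties

The *oracle set* is $\mathcal S^*=\{k\ge1:\theta^k=\theta^0\}$. Let $\mathcal F$ be the face of the simplex supported on $\{0\}\cup\mathcal S^*$, and put $v_k=\operatorname{Var}(D^k_\infty\mid R=k)/p_k$. We assume

$$
\mathbb P[(\varphi^0)^2]>0,\qquad v_k>0\quad\text{for }k\in\{0\}\cup\mathcal S^*.\tag{5}
$$

This follows from the variance conditions that the source paper imposes in its Lemma E.6.

**Theorem 2.10** (Asymptotic distribution). *Assume (5) and Conditions A.1–A.3 at every site. Suppose the fits are matched or, more generally, that every $b_n^k=o_p(n^{-1/2})$. If simplex-valued weights satisfy*

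$$
\Pr(\widehat{\boldsymbol\eta}\in\mathcal F)\to1\quad\text{and}\quad\widehat{\boldsymbol\eta}\to_p\bar{\boldsymbol\eta}\ \text{ for a constant }\bar{\boldsymbol\eta},\tag{6}
$$

*then $\widehat{\mathcal V}(\widehat{\boldsymbol\eta})\to_p\mathcal V(\bar{\boldsymbol\eta})>0$ and*

$$
\sqrt{n/\widehat{\mathcal V}(\widehat{\boldsymbol\eta})}\;(\widehat\theta^{\rm fed}-\theta^0)\to_d\mathcal N(0,1).
$$

*With either loss, the minimizer of (2) satisfies (6) in each of these cases:*

*(a) $\Pr(\widehat{\boldsymbol\eta}\in\mathcal F)\to1$ and $\lambda=o_p(n^2)$;*

*(b) $\Pr(\{k\ge1:\widehat\eta_k>0\}=\mathcal S^*)\to1$ and $\lambda$ is any nonrandom sequence;*

*(c) $\lambda/n\to_p\infty$ and $\lambda=o_p(n^2)$.*

**Corollary 2.11** (Efficiency gain). *In any of cases (a)–(c), suppose $S^0_\infty=S^0$ and loss (4) is used. With $\sigma^2=\operatorname{Var}\{S^0(t)\mid R=0\}/p_0$,*

$$
\mathcal V(\bar{\boldsymbol\eta})=\sigma^2+\Big(\sum_{k\in\{0\}\cup\mathcal S^*}v_k^{-1}\Big)^{-1}\le\sigma^2+v_0 .
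$$

*The right side is the target-only variance. The inequality is strict if $\mathcal S^*$ is nonempty.*

**Remark 2.12** (Tuning). The source paper selects $\lambda$ by cross-validation without specifying a grid. Its proof imports (6) from Han et al. (2025), whose tuning corresponds to $\lambda\asymp n^{1+\gamma}$ with $0<\gamma<1/2$. Case (c) contains that range. Given oracle selection, case (a) allows any grid whose maximum is $o(n^2)$. Some restriction on a data-dependent $\lambda$ is necessary (Example A.7).

**Remark 2.13** (Two corrections). First, the efficiency gain can fail for the printed loss (3); see Example A.6. Second, the source paper calls $\varphi^{*k}$ efficient under Assumption 2.4. For $k\ge1$, however, both $\varphi^{*0}$ and $\varphi^{*k}$ are influence functions in that model. By the calculation in Section A.2.2, their best convex combination has variance $\sigma^2+(v_0^{-1}+v_k^{-1})^{-1}$, which is less than $\sigma^2+v_k=\mathbb P[(\varphi^{*k})^2]$. We therefore say "influence function", as Liu et al. (2026b) do. Neither correction affects the limit theorems.

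## 3 Discussion

The proof uses only two features of right censoring. The shape of the sample paths lets uniform convergence of the fitted curves control the estimating function. Conditional independence lets us average the integrand and the integrator separately. Neither step distinguishes continuous from discrete time, and neither needs a uniform lower bound on the event survival curve.

**Limitations and future directions.** Like the original theorems, these are pointwise in $t$ and keep the number of sites fixed. The federated result concerns a fixed distribution, so it does not give uniform coverage when source biases shrink with $n$. Verifying the product rates for a given learner is a separate task, as is bounding $b_n^k$ when the fits differ.

## A Technical Proofs

Time integrals are over $(0,t]$ and suprema are over $[0,t]$. We use the product rule $d(fg)=f_-\,dg+g\,df$ for right-continuous functions of bounded variation, where $f_-(u)=f(u-)$.

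### A.1 Theory of the local estimator

Fix $k$ and omit its superscript from the nuisance functions.

#### A.1.1 Regularity conditions

For a working value, put $\tilde q(u)=\tilde S(t)/\tilde S(u)$. Define the following functions of $\mathbf X$:

$$
\operatorname{dist}(\tilde\nu,\tilde\nu')=\Big|\frac1{\tilde\pi}-\frac1{\tilde\pi'}\Big|+|\tilde\omega-\tilde\omega'|+\sup\Big|\frac1{\tilde G}-\frac1{\tilde G'}\Big|+\sup|\tilde q-\tilde q'|,
$$

$$
\rho(\tilde\nu)=\tilde S(t)\int\Big(\frac G{\tilde G}-1\Big)\,d\Big(\frac S{\tilde S}\Big).
$$

Call $\tilde\nu$ *$c$-bounded* if $1/\tilde\pi$, $\tilde\omega$ and $1/\tilde G(t)$ lie in $[0,c]$ almost surely, where $c\ge1$. Each condition below is required for every fold $m$.

**Condition A.1.** There is a nonrandom working value $\nu_\infty$ with $\mathbb P[\operatorname{dist}(\widehat\nu_m,\nu_\infty)^2]\to_p0$.

Since $\tilde q(0)=\tilde S(t)$, for matched fits this implies $\mathbb P[\{\widehat S^0_m(t)-S^0_\infty(t)\}^2]\to_p0$. If the anchor uses another fit, we include that convergence, to a nonrandom limit, in Condition A.1.

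**Condition A.2.** For some $c$, $\nu_\infty$ is $c$-bounded, and so is $\widehat\nu_m$ with probability tending to one.

**Condition A.3.** The following are $o_p(n^{-1/2})$:

$$
r_1=\mathbb P\big|(\widehat\pi_m-\pi)\{\widehat S_m(t)-S(t)\}\big|,\quad
r_2=\mathbb P\big|(\widehat\omega_m-\omega)\{\widehat S_m(t)-S(t)\}\big|,\quad
r_3=\mathbb P|\rho(\widehat\nu_m)|.
$$

These conditions pass to each site's law, because $\mathbb P_jf\le\mathbb Pf/p_j$ for $f\ge0$.

#### A.1.2 Two lemmata

**Lemma A.4** (Stability and mean). *For $c$-bounded working values $\tilde\nu$ and $\tilde\nu'$:*

*(i) $|D(\tilde\nu)|\le2c^3$ and $|D(\tilde\nu)-D(\tilde\nu')|\le2c^3\operatorname{dist}(\tilde\nu,\tilde\nu')$;*

*(ii) $\mathbb E[D(\tilde\nu)\mid\mathbf X,R=k]=(\tilde\omega\pi/\tilde\pi)\{S(t)-\tilde S(t)+\rho(\tilde\nu)\}$.*

*Proof.* Set

$$
W(u)=\frac{\mathbb I(C\ge u)}{\tilde G(u)},\qquad Z(u)=\mathbb I(T>u)\,\tilde q(u).
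$$

Since $\tilde S\tilde q$ is constant, the product rule gives $d\tilde q=\tilde q\,d\tilde\Lambda$. A second application gives $dZ=\tilde q\,\{\mathbb I(T\ge u)\,d\tilde\Lambda-\delta_T\}$, where $\delta_T$ is the unit mass at $T$. Integrating $W$ against this measure yields $-\tilde S(t)\mathcal H(\tilde S,\tilde G)$. Hence

$$
D(\tilde\nu)=\mathbb I(A=a)\,\frac{\tilde\omega}{\tilde\pi}\int W\,dZ.\tag{7}
$$

(i) The path $Z$ is nondecreasing within $[0,1]$ until it drops to zero, so its total variation is at most $2$. Thus $|\int W\,dZ|\le2c$.

The path $W$ is nondecreasing within $[0,c]$ until it drops to zero, so each set $\{u\in(0,t]:W(u)>s\}$, $s>0$, is an interval. For a right-continuous $f$ of bounded variation, the $df$-measure of an interval is a difference of two values or left limits of $f$. Therefore

$$
\Big|\int W\,df\Big|=\Big|\int_0^c\Big(\int_{\{W>s\}}df\Big)ds\Big|\le2c\sup|f|.
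$$

Writing $W',Z'$ for the paths built from $\tilde\nu'$, we obtain

$$
\begin{aligned}
\Big|\int W\,dZ-\int W'\,dZ'\Big|
&\le\Big|\int(W-W')\,dZ\Big|+\Big|\int W'\,d(Z-Z')\Big|\\
&\le2\sup|1/\tilde G-1/\tilde G'|+2c\sup|\tilde q-\tilde q'|.
\end{aligned}
$$

The factors $\tilde\omega$, $1/\tilde\pi$ and $\int W\,dZ$ in (7) are bounded by $c$, $c$ and $2c$. Changing them one at a time proves (i).

(ii) Condition on $\mathbf X$, $A=a$ and $R=k$. Then $W$ depends only on $C$ and $Z$ only on $T$, so they are independent. Their means are $G/\tilde G$ and $S\tilde q$. The mean of the signed measure $dZ$ is $d(S\tilde q)$, since the two agree on intervals $(u,v]$. By Fubini's theorem, justified by the bounds in (i),

$$
\mathbb E\Big[\int W\,dZ\;\Big|\;\mathbf X,A=a,R=k\Big]=\int\frac G{\tilde G}\,d(S\tilde q)=S(t)-\tilde S(t)+\rho(\tilde\nu).\tag{8}
$$

The last step holds because $S\tilde q$ equals $\tilde S(t)$ at time $0$ and $S(t)$ at time $t$. Averaging (7) over $A$ proves (ii). $\square$

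**Lemma A.5** (Cross-fitting). *Let $\widehat f_m$ be fitted without fold $m$ of site $j$. If $\mathbb P_j[(\widehat f_m-f)^2]\to_p0$ for each $m$ and a fixed bounded $f$, then*

$$
\mathbb P_{n,j}\widehat f=(\mathbb P_{n,j}-\mathbb P_j)f+\frac1M\sum_m\mathbb P_j\widehat f_m+o_p(n^{-1/2}).
$$

*In particular, $\mathbb P_{n,j}\widehat f\to_p\mathbb P_jf$.*

*Proof.* Condition on the site labels, the split and everything used to fit $\widehat f_m$. The $n_{jm}$ observations in the fold are then i.i.d. from $\mathbb P_j$. The sum of $\widehat f_m-f$ over them has mean $n_{jm}\mathbb P_j(\widehat f_m-f)$ and variance at most $n\mathbb P_j[(\widehat f_m-f)^2]=o_p(n)$.

We also have $n_{jm}=n_j/M+O_p(\sqrt n)$ and $\mathbb P_j(\widehat f_m-f)=o_p(1)$. By Chebyshev's inequality, the sum is therefore $(n_j/M)\mathbb P_j(\widehat f_m-f)+o_p(\sqrt n)$. Add over $m$ and divide by $n_j$. $\square$

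#### A.1.3 Proof of Theorem 2.6

Define the bias $\beta(\tilde\nu)=\mathbb P_0\tilde S(t)+\mathbb P_kD(\tilde\nu)-\theta^k$. Since $\mathbb P_0h=\mathbb P_k(\omega h)$ for functions $h$ of $\mathbf X$, Lemma A.4(ii) gives

$$
\beta(\tilde\nu)=\mathbb P_k\Big[\Big\{\frac{\tilde\omega}{\tilde\pi}(\pi-\tilde\pi)+(\tilde\omega-\omega)\Big\}\{S(t)-\tilde S(t)\}+\frac{\tilde\omega\pi}{\tilde\pi}\rho(\tilde\nu)\Big].\tag{9}
$$

With probability tending to one, $|\beta(\widehat\nu_m)|\le c^2(r_1+r_2+r_3)/p_k$. This bound is $o_p(n^{-1/2})$ by Condition A.3.

By Lemma A.4(i) and Conditions A.1–A.2, $\mathbb P_k[\{D(\widehat\nu_m)-D^k_\infty\}^2]\to_p0$. Apply Lemma A.5 to the anchor and to the augmentation:

$$
\widehat\theta^k-\theta^k=(\mathbb P_{n,0}-\mathbb P_0)S^0_\infty(t)+(\mathbb P_{n,k}-\mathbb P_k)D^k_\infty+b_n^k+\frac1M\sum_m\beta(\widehat\nu_m)+o_p(n^{-1/2}).
$$

For bounded $f$, we have $(\mathbb P_{n,j}-\mathbb P_j)f=\mathbb P_n[\mathbb I(R=j)(f-\mathbb P_jf)]/\widehat p_j$. The numerator is $O_p(n^{-1/2})$, so replacing $\widehat p_j$ by $p_j$ costs $o_p(n^{-1/2})$. This proves (1).

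Under the further hypotheses, $b_n^k=0$ and $\theta^k=\theta^0=\mathbb P_0S^0_\infty(t)$. Lemma A.4(ii) gives $\mathbb P_kD^k_\infty=0$. Thus $\varphi^k=\varphi^{*k}$, which is bounded and has mean zero, and the central limit theorem applies. $\square$

#### A.1.4 Proof of Theorem 2.8

Lemmas A.4(i) and A.5 give $\widehat\theta^k\to_p\theta^0+\beta(\nu_\infty)$. By the product rule, $d(Sq_\infty)=q_\infty S_-\,d(\Lambda_\infty-\Lambda)$, so

$$
\rho(\nu_\infty)=\int\Big(\frac G{G_\infty}-1\Big)q_\infty S_-\,d(\Lambda_\infty-\Lambda).
$$

Under either alternative this integral vanishes, and so does the first term inside (9). $\square$

#### A.1.5 Proof of Theorem 2.5 and regularity

Let $\mathbb P^\epsilon$ be a path of observed-data laws in the model, differentiable in quadratic mean at $\mathbb P$ with score $\ell$. In particular, $\|(\mathbb P^\epsilon-\mathbb P)/\epsilon-\ell\,\mathbb P\|_1\to0$, where $\|\cdot\|_1$ is the total variation norm. Write $S_\epsilon$ and $\theta_\epsilon$ for its site-$k$ curve and estimand. Choose versions so that $\nu_\epsilon=(S_\epsilon,G,\pi,\omega)$ is a $c$-bounded working value at every covariate value. Set

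$$
\varphi_\epsilon=\frac{\mathbb I(R=0)}{p_0}\{S_\epsilon(t)-\theta_\epsilon\}+\frac{\mathbb I(R=k)}{p_k}D(\nu_\epsilon).
$$

Under $\mathbb P^\epsilon$ the survival curve is correct, so $\mathbb P^\epsilon\varphi_\epsilon=0$ by Lemma A.4(ii). Under $\mathbb P$ the other three components are correct, so $\mathbb P\varphi_\epsilon=\theta^0-\theta_\epsilon$ by (9). Hence

$$
\theta_\epsilon-\theta^0=(\mathbb P^\epsilon-\mathbb P)\varphi_\epsilon.\tag{10}
$$

The functions $\varphi_\epsilon$ are uniformly bounded, so $\theta_\epsilon\to\theta^0$.

Next apply (8) to $\nu_\epsilon$ with any horizon $u\le t$. The integral is a function of the observed data bounded by $2c$. Its conditional mean is $0$ under $\mathbb P^\epsilon$ and $S(u)-S_\epsilon(u)$ under $\mathbb P$. Thus $\sup|S_\epsilon-S|\le2c\,e_\epsilon(\mathbf X)$, where $e_\epsilon$ is the $\|\cdot\|_1$ distance between the two laws of $(Y,\Delta)$ given $\mathbf X$, $A=a$, $R=k$. The triangle inequality gives

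$$
\mathbb P[\mathbb I(A=a,R=k)\,e_\epsilon]\le2\|\mathbb P^\epsilon-\mathbb P\|_1\to0.
$$

So $\sup|S_\epsilon-S|\to0$ in probability under $\mathbb P_k$, and hence under $\mathbb P_0$. Since $S(t)>0$, Lemma A.4(i) yields $\varphi_\epsilon\to\varphi^{*k}$ in $\mathbb P$-probability. Divide (10) by $\epsilon$. Dominated convergence gives the derivative $\mathbb P[\varphi^{*k}\ell]$. $\square$

For regularity we use Le Cam's third lemma (van der Vaart, 1998, Example 6.7 and Lemma 25.14). It states that if $\widehat\theta-\theta^0=\mathbb P_n\varphi+o_p(n^{-1/2})$ with $\varphi$ centered and square-integrable, then $\sqrt n(\widehat\theta-\theta^0)$ converges to $\mathcal N(h\mathbb P[\varphi\ell],\mathbb P[\varphi^2])$ under sampling from $\mathbb P^{h/\sqrt n}$. For $\varphi=\varphi^{*k}$, Theorem 2.5 shows that centering at $\theta_{h/\sqrt n}$ removes this shift.

### A.2 Theory for the federated estimator

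#### A.2.1 Proof of Theorem 2.10

**Sample moments.** By Lemma A.4(i), the functions $\widehat S^0_m(t)$ and $D(\widehat\nu^k_m)$ are uniformly bounded with probability tending to one, and their $L_2$ distances to their limits are $o_p(1)$. The same holds for their squares and for the product $\widehat S^0_m(t)D(\widehat\nu^0_m)$. Also $\widehat\theta^k\to_p\theta^k$ by (1).

By Lemma A.5, the coefficients of the quadratic polynomials $\widehat{\mathcal V}$ and $L_n$ therefore converge in probability. Their limits are $\mathcal V$ and the polynomial $L$ obtained by replacing $\mathbb P_n$ with $\mathbb P$ and $\widehat\varphi^k$ with

$$
\psi^k=\frac{\mathbb I(R=0)}{p_0}\{S^0_\infty(t)-\theta^k\}+\frac{\mathbb I(R=k)}{p_k}D^k_\infty.
$$

**Limit law.** Under (6), expansion (1) gives

$$
\sqrt n(\widehat\theta^{\rm fed}-\theta^0)=\sqrt n\,\mathbb P_n\sum_k\bar\eta_k\varphi^k+o_p(1).
$$

Moreover $\widehat{\mathcal V}(\widehat{\boldsymbol\eta})\to_p\mathcal V(\bar{\boldsymbol\eta})$. This limit is at least $\sum_{k\ge1}\bar\eta_k^2v_k$, and it equals $\mathbb P[(\varphi^0)^2]$ if $\bar\eta_0=1$. It is therefore positive by (5). The central limit theorem and Slutsky's lemma give the stated limit.

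**Case (a).** For either loss, $L$ is a convex contribution from the target plus $\sum_{k\ge1}\eta_k^2\,\mathbb P_k[(D^k_\infty)^2]/p_k$. By (5), it is strictly convex on $\mathcal F$ and has a unique minimizer $\bar{\boldsymbol\eta}$ there.

For $k\in\mathcal S^*$, (1) gives $\widehat\chi^k=O_p(n^{-1/2})$. The penalty is thus $(\lambda/n^2)O_p(1)=o_p(1)$ uniformly on $\mathcal F$. It follows that $L(\widehat{\boldsymbol\eta})\le L(\bar{\boldsymbol\eta})+o_p(1)$. Compactness of $\mathcal F$ gives $\widehat{\boldsymbol\eta}\to_p\bar{\boldsymbol\eta}$.

**Cases (b) and (c).** Because the coefficients of $L_n$ converge, there is a constant $\Gamma$ such that, with probability tending to one, moving any mass $s$ between two coordinates of the simplex changes $L_n$ by at most $\Gamma s$. Moving all of $\widehat\eta_k$ to the target lowers the penalty by $\widehat\eta_k\lambda(\widehat\chi^k)^2/n$, and it cannot lower (2). On this event, therefore,

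$$
\widehat\eta_k>0\quad\Longrightarrow\quad\lambda(\widehat\chi^k)^2\le\Gamma n\qquad(k\ge1).\tag{11}
$$

In case (c), each source outside $\mathcal S^*$ has $\widehat\chi^k\to_p\theta^k-\theta^0\ne0$. By (11), its weight is zero with probability tending to one, so case (a) applies.

In case (b), (6) is immediate if $\mathcal S^*$ is empty. Otherwise choose $k\in\mathcal S^*$. By (11), $(\lambda/n^2)(\sqrt n\,\widehat\chi^k)^2\le\Gamma$ with probability tending to one. By (1), $\sqrt n\,\widehat\chi^k\to_d\mathcal N(0,v_0+v_k)$, which has unbounded support. Since $\lambda$ is nonrandom, this forces $\lambda/n^2\to0$, and case (a) applies. $\square$

#### A.2.2 Proof of Corollary 2.11

As $S^0_\infty=S^0$, Lemma A.4(ii) gives $\mathbb E[D^0_\infty\mid\mathbf X,R=0]=0$. The anchor and the augmentation terms of the different sites are therefore uncorrelated, and

$$
\mathcal V(\boldsymbol\eta)=\sigma^2+\sum_{k\ge0}v_k\eta_k^2.
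$$

For $k\in\{0\}\cup\mathcal S^*$, the estimator $\widehat\theta^k$ converges to $\theta^0$ by (1), and to $\theta^0+\mathbb P_kD^k_\infty$ by Lemma A.5. Hence $\mathbb P_kD^k_\infty=0$ and $\psi^k=\varphi^k$. For loss (4) this gives $L=\mathcal V$ on $\mathcal F$. By Cauchy–Schwarz, the minimizer there has $\bar\eta_k\propto1/v_k$, which gives the stated variance. $\square$

#### A.2.3 Counterexamples

Both examples use two sites with identical laws, true nuisance functions and $p_0=4p_1$. There is no censoring, $\pi=1/2$, and $S(t)=1/2\pm\sqrt2/3$ with equal probabilities. By (7), $D=2\,\mathbb I(A=a)\{\mathbb I(T>t)-S(t)\}$. Thus $p_0v_0=1/18$ and $p_0\sigma^2=2/9$, so $\sigma^2=v_1=4v_0$.

**Example A.6** (Loss (3) can increase the variance). For loss (3), $L(\boldsymbol\eta)=v_0+\sigma^2\eta_0^2+v_1\eta_1^2$. If $\lambda=o_p(n^2)$, the weights converge to $(1/2,1/2)$. The asymptotic variance is $\sigma^2+5v_0/4$, which exceeds the target-only variance $\sigma^2+v_0$.

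**Example A.7** (Unrestricted tuning). Use loss (4), so that the unpenalized weights converge to $(4/5,1/5)$. The scaled error of the unpenalized estimator and $\sqrt n\,\widehat\chi^1$ converge jointly to centered normal variables $U$ and $N$. Their covariance is $v_1/5-4v_0/5=0$, so they are independent.

Take $\lambda=0$ when $\widehat\chi^1\le0$, and otherwise choose $\lambda$ to halve the source weight. The oracle set is recovered with probability tending to one. Yet the studentized error converges to $\{U-\max(N,0)/10\}/s(N)$, where $s(N)>0$ depends only on the sign of $N$. This limit has negative mean, so it is not standard normal.
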